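**Letter**

Claude

*Autonomous unpublished manuscript*

# A Necessary and Sufficient Condition for Privacy-Preserving Exact Distributed Computation of Piecewise Analytic Functions

Dear Editor,

This letter determines which problems with real-valued data a network can solve exactly while an eavesdropper, who reads every message, learns only a finite amount beyond the solution. The agents' data are assumed independent with densities, and the solution is assumed analytic in the data outside a closed null set. The answer is a triangularity condition on derivatives. If it holds, a Gauss–Seidel iteration with bounded vanishing noise succeeds. If it fails, no algorithm does.

The question arises from economic dispatch. Xu et al. [1] protect a dual subgradient method by adding bounded noise with summable bounds to the messages, and they obtain a solution with a bias. Differential privacy also costs accuracy [2]. Exactness has been recovered with decaying noise for averaging [3], and with masks sent over untapped links for optimization [4]. Leakage bounds and algorithms are also known for maxima and medians [5]. Each of these works treats a particular problem or mechanism.

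General criteria exist for discrete data. Kushilevitz [6] and Beaver [7] characterized the finite functions that two parties can compute privately. Later work treats more parties [8], countable domains [9] and randomized functions [10]. For real data, there are communication bounds for smooth protocols [11] and limits on affine disguises of linear systems [12]. We know of no general criterion for real data, where messages may be discontinuous and the solution may be reached only in the limit.

Under the assumptions above, this letter makes three contributions. 1) We prove such a criterion, an infinitesimal counterpart of decomposability in [6], [7]. Its necessity covers all measurable randomized algorithms. 2) We show that noise of the kind used in [1] suffices whenever the criterion holds, with arbitrarily small leakage on sufficiently small boxes of data. 3) We give a dispatch problem that can be solved with finite leakage, but by no terminating algorithm.

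**Problem formulation:** There are $m\ge2$ agents. Agent $i$ holds $x_i\in\Omega_i\subset\mathbb R^{d_i}$, and all agents want a vector $F(x)$, where $x=(x_1,\dots,x_m)$. The guiding example is

$$\min_{g_i\in[g_i^-,g_i^+]}\ \sum_{i=1}^m f_i(g_i)\quad\text{s.t.}\quad\sum_{i=1}^m(g_i-D_i)=0.\tag{1}$$

There $x_i$ lists the cost coefficients and local demand of agent $i$, and $F$ lists the results to be released.

*Assumption 1:* The $x_i$ are independent and have positive densities on the open sets $\Omega_i$.

*Assumption 2:* $F$ is real-analytic on an open subset of $\prod_i\Omega_i$ of full measure.

Write $\partial F$ for the Jacobian and $\partial_iF$ for its block in $x_i$. A point is *regular* if, near it, $F$ is analytic and these matrices have constant rank. Almost every point is regular. A *box* is a product of open subsets of the $\Omega_i$.

Let $\xi_i$ consist of $x_i$ and independent private random numbers. The agents speak in turn. Message $T_t$ is empty or a real vector, and is a Borel function of the speaker's $\xi_i$ and the earlier messages. The eavesdropper knows the algorithm, sees $T=(T_1,T_2,\dots)$ and has unlimited computing power. The *posterior* is the law of $x$ given $T$.

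An algorithm is *exact* if every agent's estimate converges almost surely to $F(x)$. Algorithms on known directed or time-varying graphs fit this model. Conversely, messages can be relayed over any strongly connected graph.

Let $P_x$ be the law of $T$ given $x$. A *simulator* is a probability kernel $Q$ that produces a transcript from $F(x)$ alone.

*Definition 1:* An algorithm has *finite leakage* if $P_x\ll Q_{F(x)}$ for some simulator and almost every $x$. It is *$\varepsilon$-private* on a box if, for some simulator, $P_x\le e^\varepsilon Q_{F(x)}$ for every $x$ in the box.

The first property is weak. It asks only for an almost surely finite likelihood ratio, and it follows from $I(x;T\mid F(x))<\infty$. The second bounds that mutual information by $\varepsilon$ under every prior on the box.

The directions in which the agents other than $i$ can move the solution form the space

$$W_i(x)=\sum_{j\ne i}\operatorname{Im}\partial_jF(x).$$

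*Definition 2:* $F$ is *triangular* at a regular point $x$ if there are subspaces $\operatorname{Im}\partial F(x)=V_0\supset\dots\supset V_n=\{0\}$, with $\dim V_t=n-t$, and agents $i_1,\dots,i_n$ such that

$$V_{t-1}\cap W_{i_t}(x')\subset V_t,\qquad t=1,\dots,n,\tag{2}$$

for all $x'$ near $x$ with $F(x')=F(x)$.

In words, once the first-order error is confined to $V_{t-1}$, agent $i_t$ can find one more coordinate of it, and the choice of coordinate does not depend on the hidden data. Families of subspaces $W_i$ that satisfy (2) are said to *admit a chain*.

**Main results:** At a regular point, put $n=\operatorname{rank}\partial F$ and $k_i=\operatorname{rank}\partial_iF$. Call the point *split* if $n=\sum_ik_i$. Triangular points are split. Indeed, (2) forces $\bigcap_iW_i=\{0\}$, and if $\sum_jv_j=0$ with $v_j\in\operatorname{Im}\partial_jF$, then each $v_j$ lies in every $W_i$.

We first put $F$ in a local form near a split point, translated to $0$. Write $x_i=(u_i,z_i)$, where $u_i$ consists of $k_i$ coordinates with $\partial F/\partial u_i$ injective. By the constant rank theorem, $u\mapsto F(u,0)$ parametrizes the local image of $F$. We may therefore assume

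$$F(u,0)=u\in\mathbb R^n=\mathcal B_1\oplus\dots\oplus\mathcal B_m,$$

where $\mathcal B_i$ is the coordinate block of $u_i$. Put $p=F(x)$, with block $p_i$ and remaining blocks $p_{-i}$.

Both $(p,z)$ and $(x_i,p_{-i},z_{-i})$ are local coordinates for $x$. For fixed $x_i$, the map $(p_{-i},z_{-i})\mapsto p$ has rank $n-k_i$. Hence $p_i$ does not depend on $z_{-i}$, and

$$p_i=\phi_i(x_i,p_{-i})\tag{3}$$

with $\phi_i$ analytic. Equation (3) can be solved for $u_i$ in terms of $(p,z_i)$.

Call a linear map on $\mathbb R^n$ an *$i$-map* if its range lies in $\mathcal B_i$ and it vanishes on $\mathcal B_i$. The derivative of $\phi_i$ in $p$ is an $i$-map $M_i(p,z_i)$. It is analytic, and

$$M_i(p,0)=0,\qquad W_i=\{v:v_i=M_iv\}.$$

Let $p$ and $z_i$ range over small balls $\mathcal P$ and $\mathcal Z_i$.

*Lemma 1:* For each $i$, take a set of $i$-maps containing $0$. The subspaces $\{v:v_i=Mv\}$ admit a chain if and only if every product of $n$ of these maps vanishes.

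*Proof:* Call a subspace *graded* if it is the sum of its intersections with the blocks.

Given a chain, suppose $V_{t-1}$ is graded and invariant under all the maps, and put $i=i_t$. Applying (2) with $M=0$ shows that $V_t$ contains all blocks of $V_{t-1}$ other than block $i$. So $V_t$ is graded, and it contains $MV_{t-1}$ for every $j$-map $M$ with $j\neq i$. For an $i$-map $M$ and $v\in V_{t-1}$, applying (2) to $v_{-i}+Mv$ gives $Mv\in V_t$. By induction, $MV_{t-1}\subset V_t$ for all $M$ and $t$.

Conversely, let $V^j$ be spanned by the ranges of all products of length $j$, with $V^0=\mathbb R^n$. These graded spaces decrease to $\{0\}$. Refine them to a complete chain of graded spaces, and let $i_t$ be the block that shrinks at step $t$. Then $MV_{t-1}\subset V_t$, which gives (2). ∎

Let $\mathcal P_0$ be the set of $p$ at which all products of $n$ maps from $\{M_i(p,z_i):1\le i\le m,\ z_i\in\mathcal Z_i\}$ vanish. By analyticity, $\mathcal P_0$ is null or equals $\mathcal P$. Call a subset of $\mathcal Z_i$ *thin* if a nonzero analytic function on $\mathcal Z_i$ vanishes on it.

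*Lemma 2:* Suppose the spaces $W_i(p,z_i)$, $z_i\in S_i$, admit a chain and no $S_i$ is thin. Then $p\in\mathcal P_0$. In particular, $F$ is triangular at $(p,z)$ exactly when $p\in\mathcal P_0$.

*Proof:* Pick $\bar z_i\in S_i$ and use the coordinates

$$b=\Big(I-\sum_iM_i(p,\bar z_i)\Big)v.\tag{4}$$

Since the $M_i$ are small, $W_i(p,z_i)$ is now described by an $i$-map $\tilde M_i(z_i)$ that is analytic on $\mathcal Z_i$ and vanishes at $\bar z_i$. By Lemma 1, products of length $n$ vanish when their arguments lie in the $S_i$. Treating one argument at a time, they vanish identically. So the full families admit a chain, and Lemma 1 in the original coordinates gives $p\in\mathcal P_0$. ∎

We now construct the algorithm when $\mathcal P_0=\mathcal P$. Each space $V^j(p)\cap\mathcal B_i$ is spanned by vectors analytic in $p$, so it has its maximal dimension outside a closed null set. Near any remaining $p$, Gram–Schmidt gives an analytic orthonormal basis with

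$$e_t(p)\in\mathcal B_{i_t},\qquad\langle e_t(p),M_i(p,z_i)e_s(p)\rangle=0\quad(s\ge t).\tag{5}$$

Put $\kappa=1/(n+1)$. The agents keep a public estimate $q$ and radius $r$. Each stage freezes $e_t=e_t(q)$. For $t=1,\dots,n$, agent $i=i_t$ announces

$$\theta_t=\langle e_t,\phi_i(x_i,q_{-i})\rangle+o_t,\qquad o_t\sim\mathrm{Unif}[-\bar o_t,\bar o_t],\qquad\bar o_t=r^{2-t\kappa},\tag{6}$$

and everyone replaces the $e_t$-coordinate of $q$ by $\theta_t$. After the stage, $r$ is replaced by $r^{1+\kappa/2}$.

*Theorem 1:* Let Assumption 2 hold and let $F$ be triangular almost everywhere. For almost every $x^0$ and every $\varepsilon>0$, there is a box around $x^0$ on which (6), suitably started, is $\varepsilon$-private and converges to $F(x)$ for all data and all noise values.

*Proof:* For almost every $x^0$, the basis (5) is available. Start at $q=F(x^0)$ with a small radius $r_0$, and choose the box so that $|p-q|\le r_0$ on it.

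Consider a stage that starts with $|p-q|\le r$. Suppose $|\theta_s-\langle e_s,p\rangle|\le2\bar o_s$ for $s<t$. Then the current estimate satisfies $|q-p|\le2r$, so

$$\phi_i(x_i,q_{-i})-p_i=M_i(p,z_i)(q-p)+O(r^2).$$

The frozen basis satisfies (5) up to $O(r)$. With $\bar o_0=r^2$, it follows that

$$|\langle e_t,\phi_i(x_i,q_{-i})-p\rangle|\le C\bar o_{t-1}=Cr^\kappa\bar o_t,\tag{7}$$

where $C$ does not depend on $r$ or $x$. For small $r_0$, this gives $|\theta_t-\langle e_t,p\rangle|\le2\bar o_t$. The stage therefore ends with

$$|q-p|\le2\sqrt n\,r^{1+\kappa}\le r^{1+\kappa/2}\le r/2.$$

The simulator draws $\theta_t$ uniformly from the interval with center $\langle e_t,p\rangle$ and half-width $(1+Cr^\kappa)\bar o_t$. Its estimates obey the same error bounds. By (7), the true conditional density is at most $1+Cr^\kappa$ times the simulated one. Over all stages, with radii $r_k$, the likelihood ratio is at most $\exp(nC\sum_kr_k^\kappa)$. This is at most $e^\varepsilon$ for small $r_0$. ∎

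The converse is the main step. It says that where triangularity fails, the eavesdropper gains a whole dimension beyond the solution. The proof is in the supplementary material below.

*Theorem 2:* Under Assumptions 1 and 2, consider any exact algorithm. Almost surely, if $F$ is not triangular at $x$, then near $x$ the posterior is carried by a set of Hausdorff dimension at most $\dim\ker\partial F(x)-1$.

*Theorem 3:* Under Assumptions 1 and 2, an exact algorithm with finite leakage exists if and only if $F$ is triangular almost everywhere.

*Proof:* Suppose leakage is finite. By Bayes' rule, the law of $x$ given $(T,F(x))$ is absolutely continuous with respect to its law given $F(x)$. The former is the posterior, by Lemma 3 below. Near regular points, the latter has a density on the level manifold, whose dimension is $\dim\ker\partial F$. The posterior almost surely charges every neighborhood of $x$. Theorem 2 therefore forces triangularity almost everywhere.

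Conversely, let the agents announce binary digits of their data until the announced dyadic cube lies in a box given by Theorem 1 with $\varepsilon=1$. This happens almost surely after finitely many steps. They then run (6). There are countably many cubes, so a mixture of their simulators with positive weights proves finite leakage. ∎

*Remark 1:* The bound $\varepsilon$ is local, since the box shrinks with $\varepsilon$. Theorem 3 does not address finite accuracy, pre-shared keys or computationally bounded adversaries.

*Remark 2:* No convexity or optimization structure is needed. For example, consider the equilibrium $p_i=u_i+\sum_{j\in N_i}z_{ij}p_j$ on a directed graph without self-loops, where agent $i$ holds $u_i$ and the small weights $z_{ij}$. This is already in the form (3). By Lemmas 1 and 2, $p$ can be computed with finite leakage exactly when the graph is acyclic.

**Application to economic dispatch:** In (1), let $s_i(\lambda;x_i)$ be the optimal output of agent $i$ at price $\lambda$, minus $D_i$. The price $\lambda^*$ solves $\sum_is_i=0$. Put $y_i=s_i(\lambda^*;x_i)$ and $\beta_i=\partial_\lambda s_i(\lambda^*;x_i)$.

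*Theorem 4:* Let Assumption 1 hold. Suppose that, on an open set of full measure, the price is unique, the $s_i$ are jointly analytic near $(\lambda^*,x_i)$, and $\sum_i\beta_i>0$. Let

$$F=(\lambda^*,y_1,\dots,y_m,\beta_1,\dots,\beta_{m-1}).$$

1) $F$ has an exact algorithm with finite leakage.

2) Let $m=2$. Suppose that, on an open price interval containing all values of $\lambda^*$, each $s_i$ is a quadratic polynomial with positive slope and coefficient vector $x_i\in\mathbb R^3$. Then every such algorithm almost surely sends infinitely many nonempty messages.

*Proof:* 1) Tangent vectors satisfy $\sum_idy_i=0$. Those in $W_i$ satisfy $dy_i=\beta_i\,d\lambda$, and also $d\beta_i=0$ if $d\lambda=0$. Impose the following equations in order:

- $dy_i=\beta_i\,d\lambda$, assigned to agent $i$, for each $i<m$;
- $d\lambda=0$, assigned to agent $m$;
- $d\beta_i=0$, assigned to agent $i$, for each $i<m$.

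These equations are constant along level sets. Each step satisfies (2), the middle one because $(\sum_i\beta_i)\,d\lambda=0$ on the intersection. Deleting redundant steps gives a chain, and Theorem 3 applies.

2) Call a measure on $\mathbb R^3$ *diffuse along $v$* if it vanishes on every Borel set that meets each line parallel to $v$ in a null set. A measure diffuse along three independent directions is absolutely continuous. To see this, take them as axes. By Fubini, a Lebesgue-null set is covered by a set with null sections along the first axis and a cylinder $\mathbb R\times Z$ with $Z$ null. Repeat the argument with $Z$.

We show by induction that the law of $x$ given $t$ messages is absolutely continuous. If agent $i$ sends message $t$, this law is $\nu_i\otimes\nu_j$ by Lemma 3. The other agent's factor $\nu_j$ is unchanged, hence absolutely continuous. So, given $x_i$, the price has a density $h(\lambda\mid x_i)$.

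By finite leakage and Bayes' rule, $\nu_i\otimes\nu_j$ has conditional densities on the level sets of $F$. A level set with price $\lambda$ is open in an affine space. That space is invariant under adding to $x_i$ any multiple of $v_\lambda$, the coefficient vector of $(\,\cdot-\lambda)^2$. Hence $h(\lambda\mid\cdot)\nu_i$ is diffuse along $v_\lambda$ for almost every $\lambda$.

Three distinct prices give independent vectors $v_\lambda$. So $\prod_{l=1}^3h(\lambda_l\mid\cdot)\,\nu_i$ is absolutely continuous for almost every triple. Integrating over the triples shows that $\nu_i$ is absolutely continuous, which completes the induction.

Conditioning further on permanent silence, when that has positive probability, preserves absolute continuity. The transcript would then fail to determine $\lambda^*$, contrary to Lemma 3. ∎

**Supplementary material:** We prove Theorem 2 through three lemmas. A *rectangle* is an event $\bigcap_iR_i$ with $R_i$ determined by $\xi_i$. The first part of the next lemma is standard for public discussion (cf. [13]).

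*Lemma 3:* 1) The $\xi_i$ are independent given $T$, or given any initial part of $T$. For an exact algorithm, $F(x)$ is almost surely a function of $T$.

2) Let $E'\in\sigma(T)$ have positive probability, and let $\gamma>0$. There are an event $E\subset E'$ in $\sigma(T)$ and a rectangle $R$ with $\Pr(E\triangle R)<\gamma\Pr(E)$.

*Proof:* 1) Each message conditions only the speaker's factor of a product law. Martingale convergence passes independence to the limit. Given $T$, the value $F(x)$ is a function of $\xi_1$ and also of $\xi_2$, so it is constant.

2) Fix $\alpha>0$. Choose finite-valued functions $Y_s$ of $T_s$, $s\le t$, such that $E'$ differs from an event $\{Y\in\mathcal A\}$ by probability less than $\alpha$.

For $s=t,\dots,1$, refine $Y_1,\dots,Y_{s-1}$ until $Y_s$ agrees, outside probability $\alpha/t$, with a function $h_s(\xi_i,Y_1,\dots,Y_{s-1})$, where $i$ is the speaker. This is possible because finite quantizations generate the $\sigma$-field of the earlier messages. Refinement preserves the approximations already made.

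Define $Y'_s=h_s(\xi_i,Y'_1,\dots,Y'_{s-1})$ recursively. Then $\Pr(Y'\ne Y)\le\alpha$, and each $R_a=\{Y'=a\}$ is a rectangle. With $E_a=E'\cap\{Y=a\}$,

$$\sum_{a\in\mathcal A}\Pr(E_a\triangle R_a)\le3\alpha,\qquad\sum_{a\in\mathcal A}\Pr(E_a)\ge\Pr(E')-\alpha.$$

For small $\alpha$, some $a$ gives the required pair. ∎

Below, balls are closed, $U^s$ is the ball $U$ with its radius increased by $s$, and the norm of a measure is its total variation. We use the Besicovitch maximal inequality [14, Ch. 2]. For finite Borel measures $\Delta,\sigma$ on $\mathbb R^k$ and $t>0$, it states that

$$\sigma\{y:\Delta(B(y,s))>t\,\sigma(B(y,s))\text{ for some }s>0\}\le C_k\|\Delta\|/t.$$

*Lemma 4:* Let $0<\delta<1$, and let $\omega,\tilde\omega$ be probability measures on a $k$-dimensional Euclidean space. Put $\Delta=|\omega-\tilde\omega|$ and $\sigma=\min(\omega,\tilde\omega)$. Outside a set of $\omega$-measure at most $C(k,\delta)\|\Delta\|$, every $y$ satisfies

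$$\Delta(U)\le\delta\,\sigma(U^{\delta r})+\delta\,\omega(B(y,\delta r))\tag{8}$$

for all $r\in2^{\mathbb Z}$ and all balls $U\subset B(y,r/\delta)$.

*Proof:* Let $G$ be the set of $y$ with $\Delta(B(y,s))\le5^{-k}\delta\,\sigma(B(y,s))$ for all $s>0$. The maximal inequality and $\omega\le\sigma+\Delta$ give $\omega(G^c)\le C\|\Delta\|$. Let $y\in G$.

Take a maximal $\delta r/4$-separated subset of $G\cap U^{\delta r/4}$. The balls of radius $\delta r/2$ around its points cover the part of $U$ at distance less than $\delta r/4$ from $G$. They lie in $U^{\delta r}$ and overlap at most $5^k$ times. So this part has $\Delta$-measure at most $\delta\sigma(U^{\delta r})$.

The rest of $U$ lies in $H_r=\{\delta r/4\le\operatorname{dist}(\cdot,G)\le r/\delta\}$. Thus (8) holds unless

$$\Delta(H_r\cap B(y,r/\delta))>\delta\,\omega(B(y,\delta r)).$$

Summing over a maximal $\delta r$-separated set of such points $y$ bounds their $\omega$-measure by $C\Delta(H_r)$. Each point lies in a number of sets $H_r$ bounded in terms of $\delta$, so summing over $r$ finishes the proof. ∎

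The next lemma says that, without nilpotency, the intersection point of independent random graphs carries information about their slopes. It resembles stability theorems of Darmois–Skitovich type [15], but the graphs are only Lipschitz and the bound is uniform over all scales.

Let $\mathcal M$ be a finite family, each member being an $i$-map for a specified $i$. Consider independent random maps $\psi_l:\mathcal B_l^\perp\to\mathcal B_l$, for $1\le l\le m$, and $\psi_M:\mathcal B_i^\perp\to\mathcal B_i$, for $M\in\mathcal M$. Assume that all $\psi_l$ and $\psi_M-M$ are $\eta$-Lipschitz.

Let $b$ solve $b_l=\psi_l(b_{-l})$ for all $l$, and let $b^M$ solve the same system with $\psi_M$ in place of $\psi_i$. For small $\eta$, both exist uniquely. Indeed, the equations with $l\ne i$ give $b_{-i}=g(b_i)$ with $g$ being $O(\eta)$-Lipschitz, and the remaining equation is a contraction.

*Lemma 5:* Suppose some product of $n$ members of $\mathcal M$ is nonzero. For sufficiently small $\eta$, depending only on $\mathcal M$ and the blocks, the following cannot both hold:

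(i) $\Pr(b\in Z)\le1/4$ for every closed Lebesgue-null set $Z$.

(ii) For each $M$, the laws of $(b,\psi_{-i})$ and $(b^M,\psi_{-i})$ differ by at most $\eta$ in norm.

*Proof: Step 1: An adapted norm.* Let $\mathcal N_j$ be the common kernel of all products of length $j$, with $\mathcal N_0=\{0\}$. These spaces increase and stabilize at $\mathcal N=\mathcal N_n\ne\mathbb R^n$. Let $\pi$ be the orthogonal projection onto $\mathcal N^\perp$. All $Mv$ lie in $\mathcal N$ exactly when $v$ does. So for some $c\in(0,1)$,

$$c|\pi v|\le\max_M|\pi Mv|\le|\pi v|/c.\tag{9}$$

Fix a large integer $N\ge180/c$, depending only on $c,m,n$. Let $\Pi_j$ project orthogonally onto $\mathcal N_j\ominus\mathcal N_{j-1}$, and put

$$L=\sum_{j=1}^n\tau^{n+1-j}\Pi_j,\qquad\|v\|^2=|Lv|^2+|\pi v|^2.$$

Since $\Pi_jM\Pi_l=0$ unless $l>j$, a small $\tau>0$ gives

$$|LMv|\le\|v\|/N.\tag{10}$$

Balls are now taken inside a block, in this Euclidean norm. Next choose a small $\delta\le c/(64N)$, and choose $\eta$ last.

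*Step 2: Good samples.* Given $\psi_{-i}$, let $\omega_i$ and $\omega_M$ be the laws of $b_i$ and $b_i^M$. By (ii), $\mathbb E\|\omega_i-\omega_M\|\le\eta$.

Call a sample $\psi=(\psi_1,\dots,\psi_m)$ *good* if $\|b\|\le\bar r/2$ and $y=b_i$ satisfies the conclusion of Lemma 4 for every pair $(\omega_i,\omega_M)$. This event is measurable for the completed probability. For small $\eta$ and large $\bar r$, it has probability at least $3/4$.

For $y\in\mathcal B_i$ and dyadic $r\le\bar r$, define

$$\Theta(y,r)=\{\zeta\in\mathcal B_i:\ |L(\zeta-y)|\le7r,\ \ cNr/2\le|\pi(\zeta-y)|\le5Nr/c\}.$$

Say that $\psi$ *spreads at scale $r$* if, for some $i$,

$$\omega_i(\Theta(b_i,r))\ge\tfrac N2\,\omega_i(B(b_i,cr/8)).\tag{11}$$

*Step 3: Transverse pairs spread.* Let $\psi,\psi'$ be good samples, and put $v=b'-b$. We claim that if

$$|Lv|\le|\pi v|,\qquad r<|\pi v|\le2r,\tag{12}$$

then one of them spreads at scale $r$.

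Here $\|v\|\le3r$. By (9) and (10), some $i$-map $M\in\mathcal M$ gives a vector $w=Mv$ with

$$cr\le|\pi w|\le2r/c,\qquad|Lw|\le3r/N.$$

Exchanging the samples if necessary, assume

$$h:=\omega_i(B(b_i,cr/8))\ge\omega_i'(B(b_i',cr/8)).$$

Since $g(b_i)=b_{-i}$ and $g'(b_i')=b_{-i}'$, we have $g'-g=v_{-i}+O(\eta r/\delta)$ on $B(b_i,r/\delta)$. For a fixed value of $\psi_M$, let $y=\psi_M(g(y))$ and $y'=\psi_M(g'(y'))$. If either point lies in that ball, then

$$y'-y=w+O\big(\eta r/\delta+\eta\|y'-y\|\big).$$

For small $\eta$, this gives $\|y'-y-w\|\le\delta r$. The same argument for a fixed value of $\psi_i$ gives $\|y'-y\|\le\delta r$.

Combine these two couplings with (8). For balls $U$ within distance $r/\delta$ of both $b_i$ and $b_i'$,

$$\begin{aligned}
\omega_i(U)&\le(1+\delta)\,\omega_M(U^{\delta r})+\delta h,\\
\omega_M(U)&\le\omega_M'(U^{\delta r}+w),\\
\omega_M'(U)&\le(1+\delta)\,\omega_i'(U^{\delta r})+\delta h,\\
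\omega_i'(U)&\le\omega_i(U^{\delta r}).
\end{aligned}$$

Applying them in order yields

$$\omega_i(U)\le(1+\delta)^2\big[\omega_i(U^{4\delta r}+w)+2\delta h\big].$$

Iterate $j\le2N$ times from $U=B(b_i,cr/8)$. The radii stay at most $cr/4$, and all the balls stay in the permitted region if $\delta$ is small. Hence

$$\omega_i(B(b_i+jw,cr/4))\ge\big[(1+\delta)^{-4N}-4N\delta\big]h\ge h/2.$$

For $N<j\le2N$, these balls are disjoint and lie in $\Theta(b_i,r)$. This proves (11).

*Step 4: Counting.* Let $G_r$ consist of the good samples whose largest spreading scale is $r$. Let $G_0$ consist of those that never spread. By Step 3, samples in $G_r$ and $G_{r'}$ with $0\le r'\le r$ satisfy

$$|\pi v|\le\max(|Lv|,2r).\tag{13}$$

Since $L$ vanishes on $\mathcal N^\perp$, the closure of $b(G_0)$ meets each translate of $\mathcal N^\perp$ at most once. It is therefore null, and (i) gives $\Pr(G_0)\le1/4$.

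Now fix $i$ and $\psi_{-i}$. For each $r>0$, consider the values $b_i$ of the samples in $G_r$ that satisfy (11) with this $i$. Let $Y_r$ be a maximal $cr/8$-separated subset of these values. We claim that the sets $\Theta(y,r)$, over all $r$ and all $y\in Y_r$, overlap at most $K=K(c,n)$ times.

Suppose $\Theta(y,r)$ meets $\Theta(y',r')$, where $r'\le r$. Then $|L(y'-y)|\le14r$. The two samples share $g$, so $\|v-(y'-y)\|\le\|y'-y\|/10$ for small $\eta$. By (13), $\|v\|\le2|Lv|+2r$. Together, these bounds give $\|y'-y\|\le45r$. A common point of the two sets then gives

$$cNr/2-45r\le5Nr'/c,$$

so $r'\ge c^2r/20$. Among the sets containing a given point, fix one with the largest $r$. A packing bound now limits the number of pairs $(y',r')$ independently of $N$, proving the claim.

By (11), the conditional probability of the samples under consideration is at most

$$\sum_r\sum_{y\in Y_r}\omega_i(B(y,cr/8))\le\frac2N\sum_r\sum_{y\in Y_r}\omega_i(\Theta(y,r))\le\frac{2K}N.$$

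Integrating over $\psi_{-i}$ and summing over $i$ gives $3/4\le1/4+2mK/N$. This is false for large $N$. ∎

*Proof of Theorem 2:* Cover the regular points by countably many small boxes on which the ranks are constant. At split points, take them relatively compact in the local form. Conditioning on one box preserves independence and exactness, and it restricts and normalizes the posterior. So we may assume that $x$ lies in one such box.

Suppose first that its points are not split. By Lemma 3, the support of the posterior is a product set inside a level set of $F$, and it almost surely contains $x$. Its $i$th factor lies in

$$\{x_i':F(x_i',x_{-i})=F(x)\},$$

a manifold of dimension $d_i-k_i$. Since $\sum_ik_i>n$, the result follows.

Suppose now that the points are split. By Lemma 2, there is nothing to prove unless $\mathcal P_0$ is null. In that case $p\notin\mathcal P_0$ almost surely, because $p$ has a density. Let $\nu_i$ be the posterior of $z_i$, with support $S_i$.

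It suffices to show that the spaces $W_i(p,z_i)$, $z_i\in S_i$, almost surely admit a chain. Lemma 2 then makes some $S_i$ thin. The posterior of $z$ is then carried by the zero set of a nonzero analytic function, which gives the dimension bound.

The random pair $(p,(\nu_i))$ almost surely lies in the support of its own law, where measures carry the weak topology. Suppose some point $(\bar p,(\bar\nu_i))$ of this support admits no chain. Pick $\bar z_i\in\operatorname{supp}\bar\nu_i$, and define $b$ by (4) at $\bar p$, with $v=p-\bar p$.

By Lemma 1, there are finite sets $A_i\subset\operatorname{supp}\bar\nu_i$, containing $\bar z_i$, such that the family $\mathcal M=\{\tilde M_i(a):a\in A_i,\ 1\le i\le m\}$ has a nonzero product of length $n$. Take $\eta$ from Lemma 5.

For small $\alpha>0$, put $I_{i,a}=\{|z_i-a|<\alpha\}$. On $I_{i,a}\cap\{|p-\bar p|<\alpha\}$, the implicit function theorem rewrites (3) as

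$$b_i=\psi_{i,a}(x_i,b_{-i}),\tag{14}$$

where the derivative in $b_{-i}$ is $\tilde M_i(a)+O(\alpha)$. Both arguments lie in fixed balls of radius $O(\alpha)$. Extend $\psi_{i,a}-\tilde M_i(a)$ by composing it with the nearest-point projections onto these balls. Fix $\alpha$ so small that this difference is globally $\eta$-Lipschitz in $b_{-i}$.

Put $\rho_{i,a}=\Pr(I_{i,a}\mid T)$. The conditions $|p-\bar p|<\alpha$ and $\rho_{i,a}>0$, for all $i$ and $a$, define an open neighborhood of $(\bar p,(\bar\nu_i))$. They therefore hold with positive probability. Hence there are constants $c_{i,a}>0$ such that

$$E'=\{|p-\bar p|<\alpha,\ \ |\rho_{i,a}/c_{i,a}-1|<\gamma\ \text{ for all }i,a\}$$

has positive probability for every $\gamma>0$. Take $E$ and $R=\bigcap_iR_i$ from Lemma 3. The constants below do not depend on $\gamma$.

For $\mathbf a\in\prod_iA_i$, let $I_{\mathbf a}=\bigcap_iI_{i,a_i}$. Conditional independence has two consequences.

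First, $\Pr(I_{\mathbf a}\mid E)=(1+O(\gamma))\prod_ic_{i,a_i}$. So the laws conditioned on $E\cap I_{\mathbf a}$ and on $R\cap I_{\mathbf a}$ differ by $O(\gamma)$.

Second, the law of $(T,\xi_{-i})$ given $E\cap I_{\mathbf a}$ has density proportional to

$$1_E\,\rho_{i,a_i}\prod_{l\ne i}1_{I_{l,a_l}}$$

with respect to its unconditional law. Changing $a_i$ alone therefore changes this law by $O(\gamma)$.

Given $R\cap I_{\mathbf a}$, the $\xi_i$ are independent, with $\xi_i$ conditioned on $R_i\cap I_{i,a_i}$. Use these conditioned laws to define independent random maps

$$\psi_i=\psi_{i,\bar z_i}(x_i,\cdot),\qquad\psi_M=\psi_{i,a}(x_i,\cdot)\quad\text{for }M=\tilde M_i(a).$$

By (14), the solution of each resulting system equals the true $b$, except with conditional probability $O(\gamma)$. The true $b$ has a density and is a function of $T$. For small $\gamma$, the first fact gives (i) of Lemma 5, and the second, with the two consequences above, gives (ii). This contradiction completes the proof. ∎
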